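# On the Largest Gain of an Adaptive Mismatch Factor in Energy Harvesting Source-Channel Coding with Poisson Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much an energy harvesting transmitter can gain by adapting its bandwidth mismatch factor to the battery charge. The battery is finite, energy arrives as a compound Poisson process with an arbitrary packet distribution, and policies depend on the current charge. For a battery without leakage, under regularity and growth conditions on the source and channel, we determine exactly which pairs of optimal distortions, with and without adaptation, can occur. At a given maximum throughput, the gain is largest if and only if every packet fills the battery. For a Gaussian source and channel, with no leakage and one channel use per source symbol on average, adaptation lowers the distortion by a factor of at most $4/e$. It is also worth at most a factor $4/e$, about 1.68 dB, in signal-to-noise ratio. Both constants are best possible. In the Gaussian case we further obtain the sharp distortion factor for a class of leakage rates that includes the convex ones. For every smooth nondecreasing leakage rate that vanishes at zero charge, we find the threshold at which the gain becomes unbounded.

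## I. Introduction

A sensor that runs on harvested energy cannot hold its transmission power constant. If it spends the same number of channel uses on every source symbol, the reconstruction quality rises and falls with the battery charge. Shahrbaf Motlagh, Badiei Khuzani and Mitran [1] proposed to let this number, the *mismatch factor*, depend on the charge as well. They showed that locally optimal policies then keep the distortion constant while the battery is not empty.

Adaptation requires codes of many lengths and a queue of source symbols, so a designer needs to know how much it can buy. The experiments in [1] show a modest gain for one arrival law at one noise level. They do not show whether another arrival law, battery or signal-to-noise ratio (SNR) could make the gain large. This paper determines the largest gain, with the power policy optimized separately for each scheme.

### A. Contributions

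Let $D_{\rm ad}$ and $D_{\rm fix}$ be the least distortions with an adaptive and a fixed mismatch factor, both using $b$ channel uses per source symbol on average. The case in [1] is $b=1$. Under the assumptions of Section II, we prove the following for every finite battery and every packet distribution.

- Without leakage, we give the exact range of $D_{\rm fix}$ at each value of the maximum throughput, which in turn determines $D_{\rm ad}$ (Theorem 2).
- For a Gaussian source and channel without leakage, we show that $D_{\rm fix}\le (1+b)^{1+b}e^{-b}D_{\rm ad}$. Multiplying the SNR by $(1+b)^{1+1/b}/e$ makes the fixed scheme at least as good as the adaptive one. Both constants are sharp (Theorem 3).
- In the Gaussian case, we find the sharp bound on $D_{\rm fix}/D_{\rm ad}$ in terms of one leakage parameter, for a class of leakage rates containing the convex ones and multiples of $1-e^{-z}$ (Theorem 4).
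- For a given Gaussian system with arrival rate $\delta$ and smooth nondecreasing leakage rate $\ell$ with $\ell(0)=0$, we show that the ratio stays bounded at high SNR if and only if $b\,\ell'(0)<\delta$ (Theorem 5).

The main step converts the throughput-optimal power policy into a policy for the fixed scheme. The converted policy need not satisfy its Bellman equation. However, its Bellman expression is monotone in the charge, so its performance can be bounded from the full-battery state alone.

### B. Related Work

Variational conditions for throughput maximization with compound Poisson arrivals were developed in [2], [3], and [1] derived their counterparts for distortion. Lemmas 1–3 below use standard dynamic programming and convexity arguments to put this theory in the global form that we need. Source-channel coding with buffer or delay constraints is studied in [4], [5].

The closest universal results concern slotted systems with i.i.d. arrivals. Shaviv and Özgür [6] showed that Bernoulli full recharges are the worst arrivals of a given mean for fixed fraction policies. This was extended to general utilities in [7]. For a Gaussian source of variance $\sigma^2$ and unit mismatch factor, Arafa and Ulukus [8] obtained a distortion within $\sigma^2/2$ of the Jensen lower bound. Yang and Chen [9] found a maximin optimal policy, for which Bernoulli arrivals are again least favorable. Our full-recharge formulas (11) are continuous-time analogues of their Bernoulli solution, and the idea that full recharges should be extremal comes from [6]–[9].

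Those works fix the mean harvested energy and compare one objective with its Jensen bound. In the present model, the ratio of $D_{\rm fix}$ to that bound can approach $4$ when $b=1$, so such a comparison cannot give $4/e$. We instead compare the optimal values of two control problems whose rewards are ordered by concavity in the sense of Pratt [10]. We know of no earlier comparison of this kind for storage models.

Sections II and III give the model and the problem. Section IV treats general sources and channels, Section V the Gaussian case, and Section VI evaluates the bound. Section VII concludes.

## II. Preliminaries

### A. Communication Model

We use the continuous-time model of [1]. Let $\mathsf D(R)$ be the distortion-rate function of the source, and $v(p)$ the channel coding rate at power $p$. A symbol sent with mismatch factor $\kappa$ and power $p$ has distortion $\mathsf D(\kappa v(p))$. We assume the following throughout.

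**[S]** $\mathsf D$ is continuous on $[0,\infty)$ and $\mathsf D(0)=D_{\max}<\infty$. For some $R^{\rm th}\in(0,\infty]$, it is $C^2$ with $\mathsf D'<0<\mathsf D''$ on $(0,R^{\rm th})$. Both $\mathsf D$ and $\mathsf D'$ tend to zero at $R^{\rm th}$, and $\mathsf D$ vanishes beyond it.

**[C]** $v$ is $C^2$ on $[0,\infty)$, with $v(0)=0$ and $v'>0>v''$. As $p\to\infty$, $v(p)\to\infty$ and $v'(p)\to0$.

Condition [S] restates the source assumptions of [1] and covers Gaussian and binary sources. Condition [C] adds smoothness at zero and the two limits to the channel assumptions of [1]. The Shannon rate function satisfies it.

### B. Storage Model

Packets arrive at the times of a Poisson process of rate $\delta$. Their sizes are i.i.d. copies of $E>0$, with $B(x)=\mathbb P[E>x]$. The battery has capacity $L<\infty$, and overflow is lost. We set $\mu=\delta\,\mathbb E[\min(E,L)]$. The system has *full recharges* if $E\ge L$ almost surely.

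At charge $z$, the battery leaks at rate $\ell(z)$. We assume that $\ell\in C^2[0,L]$ is nondecreasing and $\ell(0)=0$. This includes the zero and increasing leakage examples of [1], but not its constant and decreasing ones.

A *power policy* is a bounded Borel function $p$ on $[0,L]$ with $p(0)=0$ and a positive infimum on every $[\epsilon,L]$, $\epsilon>0$. Between arrivals, the charge $Z$ falls at rate $p(Z)+\ell(Z)$.

We use the following standard fact ([11]; see also [1, Theorem 1]). The charge has a unique stationary law $\pi$, consisting of a possible atom at zero and a density $f$ on $(0,L]$, and
$$
f(z)\big(p(z)+\ell(z)\big)=\delta\int_{[0,z]}B(z-y)\,\pi(dy)\quad\text{a.e.}\tag{1}
$$
We write $\mathbb E_p$ for expectation under this law and omit the argument $Z$. With $F(z)=\pi([0,z])$, equation (1) gives
$$
\delta B(z)F(z)\le f(z)\big(p(z)+\ell(z)\big)\le\delta F(z).\tag{2}
$$
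By Grönwall's inequality and $F(L)=1$, we have $F(z)>0$ for every $z>0$.

For a positive integrable function $n$ on $(0,L]$, always extended by zero to $(L,\infty)$, define
$$
Kn(z)=\delta\int_z^LB(y-z)n(y)\,dy,\qquad r_n(z)=\delta\,\mathbb E\Big[1-\frac{n(z+E)}{n(z)}\Big].\tag{3}
$$
The product $(p+\ell)n$ is taken to be zero at $z=0$.

**Lemma 1.** *The function $Kn$ is absolutely continuous on $[0,L]$, with $Kn(L)=0$ and $(Kn)'=-nr_n$ a.e. For every power policy,*
$$
\mathbb E_p[(p+\ell)n]=\mathbb E_p[Kn].\tag{4}
$$

*Proof.* We have $Kn(z)=\delta\,\mathbb E\int_z^{z+E}n$. Hence
$$
Kn(0)-Kn(z)=\int_0^z\delta\,\mathbb E[n(y)-n(y+E)]\,dy.
$$
For (4), multiply (1) by $n(z)$, integrate, and exchange the integrals. ∎

Taking $n=1$ gives $\mathbb E_p[p]\le\mu$.

## III. Problem Formulation

Fix $b>0$. A mismatch policy is a Borel function $\kappa:[0,L]\to(0,\infty)$ with $\mathbb E_p[1/\kappa]=1/b$. The least distortion per source symbol is
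$$
D_{\rm ad}=\inf_{p,\kappa}\ \mathbb E_p\Big[\frac b\kappa\,\mathsf D\big(\kappa v(p)\big)\Big].\tag{5}
$$
Restricting to $\kappa\equiv b$ gives
$$
D_{\rm fix}=\inf_p\ \mathbb E_p\big[\mathsf D(bv(p))\big].\tag{6}
$$
For $b=1$ and exponential packets, these are the two problems of [1].

For a function $w$ of the power, let $V_w=\sup_p\mathbb E_p[w(p)]$. The maximum throughput is $T=V_v$. Jensen's inequality gives $T\le v(\mu)$.

## IV. Main Results

### A. The Adaptive Scheme

**Lemma 2.** *The throughput $T$ is attained by a continuous nondecreasing policy $p^\star$ that is locally Lipschitz on $(0,L]$. With $m=v'(p^\star)$,*
$$
v(p^\star)-(p^\star+\ell)m+Km=T\quad\text{on }[0,L],\tag{7}
$$
$$
(p^\star+\ell)\,\frac{-m'}{m}=r_m+\ell'\quad\text{on }(0,L],\tag{8}
$$
*where $m'$ is the left derivative. Moreover, $r_m$ is bounded below by a positive constant near zero.*

*Proof.* See Appendix A. ∎

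**Lemma 3.** $D_{\rm ad}=\mathsf D(bT)$.

*Proof.* The measure $(b/\kappa)\,d\pi$ has mass one. By Jensen's inequality, the objective in (5) is at least $\mathsf D(b\,\mathbb E_p[v(p)])\ge\mathsf D(bT)$.

Conversely, use $p^\star$ and define $\kappa$ by $b/\kappa=(1-\epsilon)v(p^\star)/T+\epsilon$, where $0<\epsilon<1$. Then $\kappa v(p^\star)\ge(1-\epsilon\kappa/b)\,bT$. Since $\mathsf D$ is nonincreasing and convex,
$$
\frac b\kappa\,\mathsf D(\kappa v(p^\star))\le(1-\epsilon)\frac{v(p^\star)}T\,\mathsf D(bT)+\epsilon D_{\max}.
$$
Take expectations and let $\epsilon\downarrow0$. ∎

In the limit, $\kappa v(p^\star)=bT$ for $z>0$. This is the constant-distortion property found in [1, Lemma 2].

### B. Passing to a Fixed Mismatch Factor

The function $m$ is the marginal value of stored energy in the throughput problem. The next lemma uses a second function $n$, which falls faster than $m$, to certify a policy for a different reward.

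**Lemma 4.** *Let $u$ be continuous on $[0,\infty)$ and $C^1$ on $(0,\infty)$, with $u(0)=0$. Let $q$ be a continuous nondecreasing power policy and $n$ a positive integrable function, both locally Lipschitz on $(0,L]$. Suppose that on $(0,L]$:*

1. *$u'(q)\le n$;*
2. *$n/m$ is nonincreasing;*
3. *$(q+\ell)(-n'/n)\le(p^\star+\ell)(-m'/m)$ a.e.*

*Then*
$$
\mathbb E_q[u(q)]\ge u(q(L))-\big(q(L)+\ell(L)\big)n(L).\tag{9}
$$

*Proof.* Put $H=u(q)-(q+\ell)n+Kn$. By (4), the left side of (9) is $\mathbb E_q[H]$. The right side is $H(L)$. It therefore suffices to show that $H$ is nonincreasing.

Condition 2 gives $n(z+E)/n(z)\le m(z+E)/m(z)$, where both sides vanish if $z+E>L$. Thus $r_n\ge r_m$. The function $H$ is locally absolutely continuous on $(0,L]$. By conditions 1 and 3 and equation (8), almost everywhere
$$
\begin{aligned}
H'&=(u'(q)-n)\,q'+n\Big[(q+\ell)\frac{-n'}n-\ell'-r_n\Big]\\
&\le n\,(r_m-r_n)\le0.
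\end{aligned}\tag{10}
$$
Finally, $H(z)\le u(q(z))+Kn(z)$, and the right side tends to $Kn(0)=H(0)$ as $z\downarrow0$. So $H$ is nonincreasing on all of $[0,L]$. ∎

### C. Comparison of Two Rewards

**Definition 1.** A *reward* is a continuous function $w$ on $[0,\infty)$ with $w(0)=0$ such that, for some $\bar p\in(0,\infty]$, $w$ is $C^2$ with $w'>0>w''$ on $(0,\bar p)$, $w'\to0$ at $\bar p$, and $w$ is constant beyond $\bar p$. For a reward, define
$$
C_w(p)=\int_0^p\frac{-xw''(x)}{w'(x)}\,dx,\qquad P_w=C_w^{-1},\qquad W_w=w(P_w)-P_w\,w'(P_w).\tag{11}
$$

These functions are well defined. Since $0\le xw'(x)\le w(x)\to0$ at zero,
$$
\int_0^p-xw''(x)\,dx=w(p)-pw'(p)=\int_0^p\big(w'(x)-w'(p)\big)dx.
$$
Thus $C_w$ is finite on $[0,\bar p)$. It maps this interval onto $[0,\infty)$ because $\ln w'\to-\infty$ at $\bar p$. Differentiation gives $W_w'=w'(P_w)$, and by monotone convergence $W_w$ increases from $0$ to $\sup w$.

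By [C], $v$ is a reward and $W_v$ is a bijection of $[0,\infty)$.

**Theorem 1.** *Let $\ell=0$, and let $u$ be a reward such that $u'/v'$ is strictly decreasing where $u'>0$. Put $c=W_v^{-1}(T)$. The policy*
$$
q(z)=P_u\big(C_v(p^\star(z))\big)\tag{12}
$$
*satisfies $\mathbb E_q[u(q)]\ge W_u(c)$, and hence $V_u\ge W_u(c)$. Moreover, $V_u=W_u(c)$ if and only if the system has full recharges, in which case $c=\delta L$.*

*Proof.* The hypothesis gives $C_u>C_v$ on $(0,\bar p)$, where $\bar p$ is the threshold of $u$. Hence $q<p^\star$ on $(0,L]$. Put $n=u'(q)$. Differentiating $C_u(q)=C_v(p^\star)$ and using (8),
$$
q\,\frac{-n'}n=p^\star\,\frac{-m'}m=r_m\quad\text{a.e.}
$$
So conditions 1 and 3 of Lemma 4 hold with equality. Condition 2 holds because
$$
\big(\ln(n/m)\big)'=-r_m\Big(\frac1q-\frac1{p^\star}\Big)\le0 .
$$
The bounded function $W_u(C_v(p^\star))$ has derivative $nr_m$, and $r_m$ is bounded below near zero. Therefore $n$ is integrable.

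Equation (7) at $z=L$ reads $T=W_v(C_v(p^\star(L)))$. Hence $q(L)=P_u(c)$, and the right side of (9) is $W_u(c)$. This proves the inequality.

Suppose the system has full recharges. Then $r_m=r_n=\delta$ on $(0,L]$, so $C_v(p^\star(z))=\delta z$ and $c=\delta L$. Equality holds throughout (10), and $H$ is continuous at zero because $qu'(q)\to0$. Thus $H\equiv W_u(c)$. For any policy $p$, concavity of $u$ gives $u(p)-pn+Kn\le H$. By (4), $V_u\le W_u(c)$.

Suppose instead that $\mathbb P[E<L]>0$. Near zero, $r_m>0$, so $n/m$ is strictly decreasing there. Also $\mathbb P[z+E\le L]>0$ for small $z$. Hence $r_n>r_m$ on some interval $(0,z_1)$, and (10) gives $H>H(L)$ on $[0,z_1)$. This set has positive stationary probability, so $\mathbb E_q[u(q)]>W_u(c)$. ∎

### D. The Exact Distortion Region

**Theorem 2.** *Assume [S], [C] and $\ell=0$, and let $u(p)=D_{\max}-\mathsf D(bv(p))$. Fix $c>0$. Every system with maximum throughput $W_v(c)$ satisfies*
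$$
D_{\rm ad}=\mathsf D(bW_v(c))\;<\;D_{\rm fix}\;\le\;D_{\max}-W_u(c).\tag{13}
$$
*The upper bound is attained exactly by the systems with full recharges. Every other value in this interval is $D_{\rm fix}$ for some system with exponential packets and the same maximum throughput.*

*Proof.* By [S] and [C], $u$ is a reward, and $u'/v'=-b\,\mathsf D'(bv)$ is strictly decreasing where it is positive. Since $D_{\rm fix}=D_{\max}-V_u$, Theorem 1 gives the upper bound and its equality case. Lemma 3 gives $D_{\rm ad}$. The strict inequality and the last assertion are proved in Appendix B. ∎

**Remark 1.** The map $P_u\circ C_v$ in (12) depends only on the source, the channel and $b$. The same map converts the throughput-optimal policy for every arrival rate, packet distribution and battery size.

## V. Gaussian Source and Channel

We normalize the source variance to one and measure rates in half nats. Then $\mathsf D(R)=e^{-R}$ and $v(p)=\ln(1+p/N)$, where $N$ is the noise power. We write $D_{\rm ad}(N)$ and $D_{\rm fix}(N)$ when $N$ varies and everything else is held fixed.

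### A. A Battery without Leakage

**Theorem 3.** *Let $\ell=0$ and $s_b=(1+b)^{1+1/b}/e$. For every $N$, $\delta$, $L$ and packet distribution,*
$$
D_{\rm fix}(N/s_b)\le D_{\rm ad}(N),\qquad D_{\rm fix}(N)\le\frac{(1+b)^{1+b}}{e^b}\,D_{\rm ad}(N).
$$
*Neither constant can be lowered, even for exponential packets. For $b=1$, both equal $4/e$.*

*Proof.* Choose the unit of energy so that $N=1$. For $1\le s\le s_b$, let $u(p)=1-(1+sp)^{-b}$, so that $D_{\rm fix}(1/s)=1-V_u$. The ratio $u'/v'=bs(1+p)(1+sp)^{-1-b}$ is strictly decreasing, so Theorem 1 applies.

Put $a=s/(1+b)$. Then $a<1$, since $(1+b)^{1/b}<e$. With $y=1+P_v(c)$ and $x=1+sP_u(c)$, the definitions (11) become
$$
\begin{aligned}
y-1-\ln y&=c, & e^{-bW_v(c)}&=y^{-b}e^{b(1-1/y)},\\
x-1-\ln x&=ac, & 1-W_u(c)&=x^{-b}(1+b-b/x).
\end{aligned}\tag{14}
$$
In particular, $1<x<y$. Let $\Delta(c)=-bW_v(c)-\ln(1-W_u(c))$. By Lemma 3 and Theorem 1, at $c=W_v^{-1}(T)$,
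$$
\ln\frac{D_{\rm ad}(1)}{D_{\rm fix}(1/s)}\ge\Delta(c),
$$
with equality for full recharges.

We have $\Delta(0)=0$. As $c\to\infty$, $x/y\to a$, so $\Delta(c)\to b\ln(s/s_b)$. Using $W_w'=w'(P_w)$,
$$
\Delta'(c)=-\frac by+\frac{bs}{(1+b)x-b}.
$$
This has the sign of $(1+b)(ay-x)+b$, which is strictly decreasing because
$$
\frac d{dc}(ay-x)=a\Big(\frac1{y-1}-\frac1{x-1}\Big)<0.\tag{15}
$$
So $\Delta'$ changes sign at most once, and only from positive to negative. For $s=s_b$, $\Delta$ vanishes at both ends of $(0,\infty)$ and is therefore nonnegative. This is the first inequality. The second follows from $(1+p)^{-b}\le s_b^b(1+s_bp)^{-b}$.

For sharpness, take full recharges and let $c=\delta L\to\infty$. Then $D_{\rm fix}(1/s)/D_{\rm ad}(1)\to(s_b/s)^b$. The limit exceeds one for $s<s_b$, and equals $(1+b)^{1+b}e^{-b}$ for $s=1$. By the continuity proved in Appendix B, exponential packets with a large mean approach the same values. ∎

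### B. A Sharp Bound with Leakage

For $\nu>0$ let $\varphi_\nu(z)=(1-e^{-\nu z})/\nu$, and let $\varphi_0(z)=z$. In this subsection we assume:

**[L]** For some $\nu\ge0$, the ratio $\gamma(z)=\ell(z)/\varphi_\nu(z)$ is nondecreasing on $(0,L]$.

Convex leakage rates satisfy [L] with $\nu=0$, and multiples of $1-e^{-z}$ satisfy it with $\nu=1$. Define
$$
\eta=\gamma(L)L/\mu .
$$
For $\nu=0$, this is $\ell(L)/\mu$, the leakage of a full battery relative to the mean storable power.

**Lemma 5.** *For the Gaussian channel, [L] implies $\ell\le\eta\,p^\star$ on $[0,L]$.*

*Proof.* See Appendix C. ∎

**Theorem 4.** *Assume [L] and $b\eta<1$. For every $N$ and every packet distribution,*
$$
\frac{D_{\rm fix}}{D_{\rm ad}}\le\Gamma(b,\eta):=\Big(\frac{1+b}{1-b\eta}\Big)^{1+b}e^{-b(1+\eta)}.\tag{16}
$$
*With full recharges and $\ell(z)=\eta\delta z$, the ratio tends to $\Gamma(b,\eta)$ as $N\to0$. Thus the bound is sharp for each $\eta\in[0,1/b)$.*

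*Proof.* Rescaling energy preserves [L] and $\eta$, so take $N=1$. Put $\alpha=(1-b\eta)/(1+b)$. For $0<\epsilon\le\alpha$, we apply Lemma 4 with
$$
u(p)=1-(1+p)^{-b},\qquad n=b\big(\alpha(1+p^\star)\big)^{-1-b},\qquad q=\max\{\alpha(1+p^\star)-1,\ \epsilon p^\star\}.
$$
Condition 1 holds because $1+q\ge\alpha(1+p^\star)$. Condition 2 holds because $n$ is a multiple of $m^{1+b}$. For the same reason, condition 3 follows from $(1+b)(q+\ell)\le p^\star+\ell$. To check this, use $q\le\alpha p^\star$ and Lemma 5:
$$
(1+b)(q+\ell)\le(1-b\eta)p^\star+b\ell+\ell\le p^\star+\ell .
$$

Let $y=1+p^\star(L)$ and $t=(\ell(L)-1)/y$. Equation (7) at $L$ gives $T=\ln y-1-t$, so $D_{\rm ad}=y^{-b}e^{b(1+t)}$. Define
$$
G(\xi)=\alpha^{-b}\,(1+b+b\xi/\alpha)\,e^{-b(1+\xi)}.
$$
Its derivative has the sign of $\eta-\xi$, so its maximum over $\mathbb R$ is $G(\eta)=\Gamma(b,\eta)$.

If $\alpha y>1$, then $q(L)=\alpha y-1$ for small $\epsilon$, and (9) yields
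$$
D_{\rm fix}\le(\alpha y)^{-b}(1+b+bt/\alpha)=G(t)\,D_{\rm ad}.
$$
If $\alpha y\le1$, we use $D_{\rm fix}\le1$ and $t\ge-1/y$. Since $ye^{1/y}$ increases on $[1,\infty)$,
$$
D_{\rm fix}/D_{\rm ad}\le\big(ye^{1/y-1}\big)^b\le\alpha^{-b}e^{-b(1-\alpha)}=G(-\alpha).
$$
This proves (16).

For sharpness, choose units so that $\delta=L=1$, and let $N$ vary. With full recharges, the charge is a function of the time since the last arrival, which is exponential with mean one. Under $p(z)=z$, the charge after time $\tau$ is $e^{-(1+\eta)\tau}$. Hence $T\ge\ln(1/N)-(1+\eta)$, and $D_{\rm ad}\le N^be^{b(1+\eta)}$.

Under an arbitrary policy, let $P(\tau)$ be the power at time $\tau$ after an arrival. From $Z'=-P-\eta Z$ and $Z\ge0$, we get $\int_0^\infty e^{\eta\tau}P(\tau)\,d\tau\le1$. For $M>0$, Hölder's inequality gives
$$
\Big(\int_0^Me^{-\alpha\tau}d\tau\Big)^{1+b}\le\Big(\int_0^M\frac{e^{-\tau}\,d\tau}{(N+P)^b}\Big)\Big(\int_0^Me^{\eta\tau}(N+P)\,d\tau\Big)^b .
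$$
Therefore
$$
N^{-b}D_{\rm fix}\ge\Big(\int_0^Me^{-\alpha\tau}d\tau\Big)^{1+b}\big(1+NMe^{\eta M}\big)^{-b}.
$$
Letting $N\to0$ and then $M\to\infty$ gives $\liminf D_{\rm fix}/D_{\rm ad}\ge\alpha^{-1-b}e^{-b(1+\eta)}=\Gamma(b,\eta)$. ∎

### C. The Threshold for an Unbounded Gain

The next result holds for every leakage rate allowed in Section II. It does not need [L].

**Theorem 5.** *Fix $\delta$, $L$, $\ell$ and the packet distribution. Let $\beta=\delta/\ell'(0)\in(0,\infty]$. As $N\to0$,*
$$
D_{\rm ad}(N)=\Theta(N^b),\qquad D_{\rm fix}(N)=N^{\min(b,\beta)+o(1)}.
$$
*The ratio $D_{\rm fix}/D_{\rm ad}$ stays bounded if $b<\beta$, and tends to infinity if $b\ge\beta$.*

*Proof.* Take $0<s\le b$ with $s<\beta$. Choose $\epsilon>0$ and $s'$ with $s<s'<\delta/(\ell'(0)+\epsilon)$, and use the policy $p(z)=\epsilon z$. Since $B(0^+)=1$, the left inequality in (2) gives $(\ln F)'\ge s'/z$ near zero. Thus $F(z)=O(z^{s'})$, so $\mathbb E_p[Z^{-s}]$ and $\mathbb E_p[\ln Z]$ are finite. It follows that
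$$
D_{\rm fix}\le\mathbb E_p[(\epsilon Z/N)^{-s}]=O(N^s),\qquad D_{\rm ad}\le e^{-b\,\mathbb E_p[\ln(\epsilon Z/N)]}=O(N^b).
$$
Also $D_{\rm fix}\ge D_{\rm ad}\ge(1+\mu/N)^{-b}$. It remains to bound $D_{\rm fix}$ from below when $\beta\le b$.

In that case, the right inequality in (2) and $\ell\in C^2$ give $(\ln F)'\le\delta/\ell(z)=\beta/z+O(1)$. Hence $F(z)\ge k_1z^\beta$, with $k_1>0$ independent of the policy. Let $h(z)=N+\delta z$. Integration by parts gives
$$
I:=\mathbb E_p[h^{-b}]\ge b\delta\int_0^LF\,h^{-1-b}\,dz .
$$
Since $pf\le\delta F$ and $N\le h$, we have $\mathbb E_p[(N+p)h^{-1-b}]\le(1+1/b)I$. Bounding $x^{-b}$ below by its tangent at $x=2h$,
$$
\mathbb E_p[(N+p)^{-b}]\ge(1+b)2^{-b}I-b\,2^{-1-b}(1+1/b)I=(1+b)2^{-1-b}I.
$$
So for some $k_2>0$ independent of $N$,
$$
N^{-b}D_{\rm fix}\ge k_2\int_0^L\frac{z^\beta\,dz}{(N+\delta z)^{1+b}} .
$$
The integral has order $N^{\beta-b}$ if $\beta<b$, and order $\ln(1/N)$ if $\beta=b$. ∎

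## VI. Numerical Results

Table I evaluates the upper bound in (13), using (14) with $s=b=1$.

**Table I.** The largest $D_{\rm fix}$ compatible with a given $D_{\rm ad}$, for a unit-variance Gaussian source, a Gaussian channel, $b=1$ and no leakage.

| $D_{\rm ad}$ | Largest $D_{\rm fix}$ | Ratio |
|---|---|---|
| 0.9 | 0.9085 | 1.009 |
| 0.5 | 0.5504 | 1.101 |
| 0.1 | 0.1320 | 1.320 |
| 0.01 | 0.01444 | 1.444 |
| $\to0$ | $\to0$ | $\to4/e\approx1.472$ |

The ratio increases as $D_{\rm ad}$ falls. Indeed, for $s=1$ the expression that gives the sign of $\Delta'$ vanishes at $c=0$, and it decreases by (15).

The experiments in [1] use $\delta=N=1$ and packets of mean one, so $D_{\rm ad}\ge1/2$. Without leakage, no battery size and no packet distribution of that mean could give a ratio above about $1.10$. The leaky example of [1], $\ell(z)=1-e^{-z}$ with $\delta=b=1$, lies exactly on the threshold of Theorem 5. For that battery, the ratio tends to infinity as the noise power tends to zero.

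## VII. Conclusion

For compound Poisson arrivals and a battery without leakage, we have found the exact range of the gain from an adaptive mismatch factor under conditions [S] and [C]. In the Gaussian case with $b=1$, a fixed mismatch factor with 1.68 dB more SNR is always at least as good as adaptation. Leakage can change this conclusion: the gain is unbounded when $b\,\ell'(0)\ge\delta$, and adaptation improves the distortion exponent when the inequality is strict.

We do not know whether (16) holds for every nondecreasing leakage rate with $\ell(z)\le\eta\mu z/L$. Our proofs also rely on Poisson arrival times, and the corresponding question for slotted i.i.d. arrivals is left open.

## Appendix A: Proof of Lemma 2

*Existence.* Let $\Phi(z,p)=v(p)-(p+\ell(z))v'(p)$. This function is nonincreasing in $z$, and $\partial_p\Phi=(p+\ell(z))|v''(p)|$. By [C], it increases strictly in $p$ from $-\ell(z)v'(0)\le0$ to infinity.

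Let $\mathcal J$ be the set of nondecreasing functions on $[0,L]$ that vanish at zero and have Lipschitz constant at most $\delta v'(0)$. It is convex and compact in the uniform norm. For $J\in\mathcal J$, define $p_J$ by $\Phi(z,p_J(z))=J(z)$. Then $p_J$ is continuous and nondecreasing, with $p_J(0)=0$. Hence $m_J=v'(p_J)$ is nonincreasing, with values in $(0,v'(0)]$.

Set $SJ=Km_J(0)-Km_J$. By Lemma 1, its derivative is $\delta\,\mathbb E[m_J(z)-m_J(z+E)]$, which lies in $[0,\delta v'(0)]$. So $S$ maps $\mathcal J$ into itself. If $J_k\to J$, then $m_{J_k}\to m_J$ pointwise and boundedly, so $SJ_k\to SJ$ uniformly. By Schauder's theorem, $S$ has a fixed point $J$. With $p^\star=p_J$, the equation $J=SJ$ is (7) with the constant $T_0=Km(0)$ in place of $T$.

*Positivity.* Suppose that $z_0=\max\{z:p^\star(z)=0\}$ is positive. On $[0,z_0]$ we have $0\le J=-\ell v'(0)\le0$, so $J'=0$ there. Thus $m(z+E)=v'(0)$ almost surely, for a.e. $z<z_0$. But $m<v'(0)$ on $(z_0,\infty)$, and $\mathbb P[z+E>z_0]>0$ for $z$ close to $z_0$. This contradiction shows that $p^\star$ is a power policy.

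*Optimality.* For any policy $p$, concavity of $v$ gives $v(p)-(p+\ell)m+Km\le T_0$, with equality for $p=p^\star$. By (4), $T_0=T$ and $p^\star$ attains it.

*Regularity.* On each $[\epsilon,L]$, $\partial_p\Phi$ is bounded below by a positive constant over the range of $p^\star$. So $p^\star$ is Lipschitz there, and differentiating (7) gives (8) almost everywhere. The extended function $m$ is left-continuous, and hence so is $r_m$. The a.e. derivative of $m$ therefore agrees with a left-continuous function, and (8) holds everywhere on $(0,L]$ for the left derivative.

Finally, choose $a\in(0,L]$ with $B(a)>0$. For $z<a$, we have $r_m(z)\ge\delta B(a)(1-m(a)/m(z))$. The right side has a positive limit as $z\downarrow0$, because $p^\star(a)>0$. ∎

## Appendix B: Completion of the Proof of Theorem 2

*Strict inequality.* Let $\Lambda$ be the tangent line of $\mathsf D$ at $bT$. Its slope is nonpositive, so $\mathbb E_p[\Lambda(bv(p))]\ge\mathsf D(bT)$ for every policy. The difference $\mathsf D-\Lambda$ is nonnegative, and by [S] it is at least some $\epsilon_0>0$ near zero.

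A time interval of length $t$ contains no arrival with probability $e^{-\delta t}$. At most $L$ units of energy are then spent in it, so the power is at most $2L/t$ on at least half of it. By stationarity, $\pi\{p\le2L/t\}\ge e^{-\delta t}/2$ for every policy. For a large enough fixed $t$, this gives
$$
D_{\rm fix}\ge\mathsf D(bT)+\epsilon_0e^{-\delta t}/2 .
$$

*Continuity.* Fix $L$. Consider $k(x)=\delta B(x)=\delta e^{-\lambda x}$ on $[0,L]$, where $\lambda=0$ represents full recharges. In this family, (1) says that $Y(z)=\int_{[0,z]}e^{\lambda y}\pi(dy)$ satisfies $Y'=\delta Y/p$. So (1) has only one probability solution.

Let $\tilde k$ be another kernel in the family, with $\theta k\le\tilde k\le k/\theta$ on $[0,L]$ for some $\theta\in(0,1]$. Given a policy $p$ with stationary law $\pi$ under $k$, put $\tilde p(0)=0$ and, for $z>0$,
$$
\tilde p(z)=p(z)\,\frac{\int_{[0,z]}\tilde k(z-y)\,\pi(dy)}{\int_{[0,z]}k(z-y)\,\pi(dy)}.
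$$
Then $\theta p\le\tilde p\le p/\theta$, and by (1) the policy $\tilde p$ has stationary law $\pi$ under $\tilde k$. Every reward satisfies $w(\theta p)\ge\theta w(p)$. By symmetry, the values of $V_w$ for the two kernels differ by a factor of at most $1/\theta$. Hence $V_w$ is continuous in $(\delta,\lambda)\in(0,\infty)\times[0,\infty)$.

*Intermediate values.* When only $\delta$ changes, the construction gives $\tilde p=(\tilde\delta/\delta)p$. Applied to $p^\star$, it shows that $T$ is strictly increasing and unbounded in $\delta$. Also $T\le v(\delta L)\to0$ as $\delta\to0$. So there is a unique $\delta(\lambda)$ with $T=W_v(c)$, and it is continuous in $\lambda$. Along this curve, $D_{\rm fix}$ is continuous and equals $D_{\max}-W_u(c)$ at $\lambda=0$.

For $\lambda>0$, use the constant power $\delta/\lambda$ on $(0,L]$. By (1), the atom at zero has mass $1/(1+\lambda L)$ and the density is $\lambda/(1+\lambda L)$. Since $T\le v(\mu)\le v(\delta/\lambda)$,
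$$
D_{\rm fix}\le\mathsf D(bT)+\frac{D_{\max}}{1+\lambda L}.
$$
So $D_{\rm fix}\to\mathsf D(bT)$ along the curve as $\lambda\to\infty$. The intermediate value theorem finishes the proof. ∎

## Appendix C: Proof of Lemma 5

Take $N=1$, and write $p=p^\star$ and $\varphi=\varphi_\nu$. Equation (8) reads
$$
\frac{(p+\ell)\,p'}{1+p}=r_m+\ell',\tag{17}
$$
where $p'$ is the left derivative. Near zero, $r_m\ge r_0$ for some $r_0>0$. Then $((p+\ell)^2)'\ge2r_0$, so $p+\ell\ge\sqrt{2r_0z}$ there. Since $\ell(z)=O(z)$, the ratio $p/\varphi$ tends to infinity at zero. It therefore attains its minimum $\rho>0$ at some $z\in(0,L]$.

At that point, $p'(z)\le\rho\varphi'(z)$. With $\theta=p(z)/(1+p(z))$, the left side of (17) is at most $\theta(\rho+\gamma(z))\varphi'(z)$.

We now bound the right side from below. By [L], $\ell'(z)\ge\gamma(z)\varphi'(z)\ge\theta\gamma(z)\varphi'(z)$. If $y=z+E\le L$, then
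$$
\begin{aligned}
1-\frac{m(y)}{m(z)}&=\frac{p(y)}{1+p(y)}\Big(1-\frac{p(z)}{p(y)}\Big)\ge\theta\Big(1-\frac{\varphi(z)}{\varphi(y)}\Big)\\
&=\theta\varphi'(z)\frac{\varphi(E)}{\varphi(y)}\ge\theta\varphi'(z)\frac EL .
\end{aligned}
$$
The first inequality uses monotonicity of $p$ and minimality of $\rho$. The next step is the identity $\varphi(z+E)-\varphi(z)=\varphi'(z)\varphi(E)$. The last uses $\varphi(y)\le\varphi(L)$ and concavity of $\varphi$.

If $z+E>L$, the same quantity equals $1\ge\theta\varphi'(z)$. Taking expectations gives $r_m(z)\ge\theta\varphi'(z)\mu/L$.

Substituting these bounds in (17) yields $\rho\ge\mu/L$. Hence $\ell\le\gamma(L)\varphi\le\gamma(L)\,p/\rho\le\eta p$ on $[0,L]$. ∎

## References

[1] M. Shahrbaf Motlagh, M. Badiei Khuzani and P. Mitran, "On lossy joint source-channel coding in energy harvesting communication systems," *IEEE Trans. Commun.*, 2015. arXiv:1508.04526.

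[2] P. Mitran, "On optimal online policies in energy harvesting systems for compound Poisson energy arrivals," *Proc. IEEE ISIT*, 2012.

[3] M. Badiei Khuzani and P. Mitran, "On online energy harvesting in multiple access communication systems," *IEEE Trans. Inf. Theory*, 2014. arXiv:1301.1027.

[4] P. Castiglione and G. Matz, "Energy-neutral source-channel coding with battery and memory size constraints," arXiv:1309.0239.

[5] O. Orhan, D. Gündüz and E. Erkip, "Source-channel coding under energy, delay, and buffer constraints," *IEEE Trans. Wireless Commun.*, vol. 14, no. 7, 2015.

[6] D. Shaviv and A. Özgür, "Universally near optimal online power control for energy harvesting nodes," *IEEE J. Sel. Areas Commun.*, vol. 34, no. 12, 2016.

[7] A. Arafa, A. Baknina and S. Ulukus, "Online fixed fraction policies in energy harvesting communication systems," *IEEE Trans. Wireless Commun.*, vol. 17, no. 5, 2018.

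[8] A. Arafa and S. Ulukus, "Near optimal online distortion minimization for energy harvesting nodes," *Proc. IEEE ISIT*, 2017. arXiv:1705.10305.

[9] S. Yang and J. Chen, "A maximin optimal online power control policy for energy harvesting communications," *IEEE Trans. Wireless Commun.*, vol. 19, no. 10, 2020.

[10] J. W. Pratt, "Risk aversion in the small and in the large," *Econometrica*, vol. 32, 1964.

[11] S. Asmussen, *Applied Probability and Queues*, 2nd ed. Springer, 2003.
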